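\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathsf{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Refunds in Bayesian Black-Box Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei and Huang showed that, when each agent has a small number $\ell$ of
possible valuations, any allocation algorithm can be turned into an
approximately Bayesian incentive compatible, ex post individually rational
mechanism with almost the same welfare. Their guarantee assumes that an agent
who lies must keep what it receives. We determine what happens if an agent may
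return its service for a fraction $\rho$ of the price: the welfare loss becomes
a factor of $\ell^{\rho-o(1)}$. This lower bound holds for every ex post
individually rational reduction that runs no expected deficit and makes
subexponentially many queries in the number of agents. It holds even for
downward-closed problems with i.i.d.\ uniform priors. Conversely, for
downward-closed problems we give a polynomial-time reduction that loses a factor
of at most $\ell^{\rho}$, up to an arbitrarily small additive error in welfare
and incentives. With full refunds and arbitrary independent priors, the optimal
factor is exactly $\ell$. For each fixed $\ell$, and assuming that learning with
errors is hard, the lower bounds extend to polynomial-time mechanisms that see
the code of the algorithm and of the feasibility constraint.
\end{abstract}

\section{Introduction}

This paper asks whether the incentive guarantee of Bayesian black-box reductions
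can be extended to agents who may hand back what they were allocated.

Imagine a platform that sells $\ell$ kinds of advertising placement. A few
advertisers are generalists and value every placement at $1$. Most are
specialists, who value one kind at $1.01$ and the others at $0$. The platform's
algorithm serves the generalists, and the kind that each of them gets is
effectively random. At price $1$, no specialist wants to pose as a generalist,
because it would too often pay for something useless. Now let advertisers cancel
a placement after seeing it. A specialist will pose as a generalist, keep the
placement if it is of the right kind, and cancel otherwise. The mechanism is no
longer truthful, although no truthful advertiser ever wishes to cancel.

Without cancellations, mechanism design for social welfare reduces to algorithm
design. Bei and Huang \cite{BH11} and, independently, Hartline, Kleinberg and
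Malekian \cite{HKM15} showed this for multi-parameter agents with independent
priors of small support. The mechanism of Bei and Huang is approximately
Bayesian incentive compatible (BIC). It is also individually rational (IR) in
every realization, because it charges in proportion to the reported value of the
realized service. The purpose of ex post IR is to keep agents from walking away.
But if walking away is possible, a liar can do it too. This leads to the
following question:
\begin{quote}
{\em How much of an algorithm's welfare can a black-box reduction keep, if an
agent may first misreport and then return its service for a refund?}
\end{quote}

\paragraph{Refunds.}
We fix a refund rate $\rho\in[0,1]$. An agent who returns its service recovers a
fraction $\rho$ of the price. We require truthful reporting to be a best
response even when this option is available. For $\rho=0$ this is BIC. For
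$\rho=1$ it is known in economics as veto incentive compatibility
\cite{For99,CJ09}.

The VCG mechanism meets the requirement for every $\rho$, so any loss is
computational. The mechanism of Bei and Huang also meets it for single-parameter
agents (see Section~\ref{sec:model}). So the question is specific to efficient
multi-parameter reductions.

\paragraph{Our results and technique.}
Let there be $n$ agents with $\ell$ possible valuations each. We consider ex post
IR mechanisms with non-negative expected revenue, in downward-closed problems.
We show that the exponent of $\ell$ in the welfare loss equals the refund rate.
\begin{itemize}
\item For $n\ge\ell^{11}$, every reduction with at most $\exp(n/\ell^6)$ queries
loses a factor of $\ell^{\rho-o(1)}$ on some instance with i.i.d.\ uniform
priors. This holds even if it is allowed a small inverse-polynomial error in the
incentive constraints (Theorem~\ref{thm:lower}). Thus every fixed positive
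refund rate causes a polynomial loss.
\item For $\rho=1$, every fixed $\ell\ge2$, and suitable i.i.d.\ priors,
improving on the factor $\ell$ by any constant takes $2^{\Omega(n)}$ queries,
even if the given algorithm is nearly optimal. Two valuations per agent already
cost half of the welfare.
\item A polynomial-time reduction keeps an $\ell^{-\rho}$ fraction of the welfare
for all independent priors (Theorem~\ref{thm:upper}). As in \cite{BH11}, it is
exact when the interim behavior of the algorithm is known, and has a small
additive error in welfare and incentives when that behavior is sampled.
\item For fixed $\ell$, under the learning with errors (LWE) assumption, the
lower bounds hold for polynomial-time mechanisms that are given the whole
instance explicitly (Theorem~\ref{thm:lwe}).
\end{itemize}

The lower bound uses a hierarchy of increasingly specialized types. Each type can
imitate the one above it while rarely returning anything. Serving any type
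therefore forces the mechanism to give utility to the most specialized types,
and with few queries it cannot find allocations that they like. For the upper
bound we add service-dependent prices to the fractional assignment problem of
\cite{BH11} and study the dual. The dual constraints are not linear in the
valuations, but they imply linear constraints on the valuations raised to the
power $1/(1-\rho)$. This gives the factor $\ell^\rho$.

\paragraph{Related work.}
Hartline and Lucier \cite{HL10} gave the first Bayesian reduction, for
single-parameter agents. After the multi-parameter reductions
\cite{BH11,HKM15}, Dughmi, Hartline, Kleinberg and Niazadeh \cite{DHKN21}
obtained exact BIC for continuous type spaces. Proportional charging also gives
ex post IR at no cost in revenue maximization \cite[Appendix D]{DW11}. These
works do not let a deviating agent return its service.

Earlier impossibility results for welfare concern large type spaces or dominant
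strategies. Chawla, Immorlica and Lucier \cite{CIL12} ruled out
truthful-in-expectation reductions that preserve worst-case approximation. Pass
and Seth \cite{PS14} used cryptography to extend this to explicitly described
feasibility constraints. Gergatsouli, Lucier and Tzamos \cite{GLT19} proved
polynomial losses in expected welfare for one agent with exponentially many
types, and for maximal-in-distributional-range reductions. Recently, Banihashem,
Hajiaghayi and Lucier \cite{BHL26} proved an additive loss for
truthful-in-expectation reductions with two values per agent. Our bound is
multiplicative, concerns a Bayesian solution concept, and holds for the small
explicit priors on which the positive results apply. It covers universally
truthful IR mechanisms, but not all mechanisms that are truthful in expectation.

The deviation of lying and then quitting goes back to Matthews and Postlewaite
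\cite{MP89} and Forges \cite{For99}. Compte and Jehiel \cite{CJ09} showed that it
causes inefficiency in bargaining even with correlated types. Honarvar, Krysta
and Tang \cite{HKT26} study it in assignment problems. Refunds and withdrawal
rights also appear in sequential screening \cite{CL00,KS15}, where the buyer
learns its value over time. We are not aware of earlier work on their effect on
black-box reductions.

We borrow four techniques. Decoupling reports from the algorithm's input by a
market-clearing assignment is from \cite{BH11,HKM15}. Dualizing only the
incentive constraints follows Cai, Devanur and Weinberg \cite{CDW16}. Hiding a
real draw among fresh samples follows \cite{HKM15}. Composing a correlation
intractable hash function with a list-recoverable code is due to Holmgren,
Lombardi and Rothblum \cite{HLR21}.

\section{Preliminaries}

\subsection{Notations.}

We write $[\ell]=\{1,\dots,\ell\}$ and $\kappa=1-\rho$. Subscripts refer to agents
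and superscripts to types. Inequalities between vectors are coordinatewise. We
use the following standard fact about M-matrices. If a square matrix has
non-positive off-diagonal entries, and either all its row sums or all its column
sums are positive, then it has an entrywise non-negative inverse.

\subsection{Model and definitions.}\label{sec:model}

We follow the model of \cite{BH11}. Agent $i$ has a finite set $I_i$ of services,
which includes a null service $\phi$. The feasible allocations form a set
$\bm J\subseteq I_1\times\dots\times I_n$. All problems in this paper are
{\em downward-closed}: replacing any agent's service by $\phi$ preserves
feasibility. Agent $i$ has type $t\in[\ell]$ with probability $f_i(t)>0$,
independently of the others. Type $t$ has a valuation
$v_i^t:I_i\to\mathbb R_{\ge0}$ with $v_i^t(\phi)=0$. The largest value is
$v_{max}$.

\paragraph{Algorithms and mechanisms.}
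An algorithm $\A$ maps a profile of types to a feasible allocation. A mechanism
$\M$ also outputs prices $p_1,\dots,p_n$. Both may be randomized. Their expected
social welfare under truthful reports is $SW^\A$ and $SW^\M$, and $\OPT$ is the
largest possible expected welfare.

A {\em black-box reduction} is a mechanism that knows the services, the
valuations, the priors and $\rho$, but accesses $\A$ and $\bm J$ only by queries.
A query either runs $\A$ on a profile or tests whether an allocation lies in
$\bm J$. The output must always be feasible. Query bounds hold for every run and
include pre-computation.

\paragraph{Solution concepts.}
A mechanism is {\em IR} if a truthful agent has $v_i(S_i)-p_i\ge0$ in every
realization. It is {\em deficit-free} if its expected total revenue under
truthful reports is non-negative. Individual prices may be negative.

After seeing $S_i$ and $p_i$, an agent either keeps the service and has utility
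$v_i(S_i)-p_i$, or returns it and has utility $-\kappa p_i$. Let $\E_{i,s}$
denote expectation when agent $i$ reports type $s$ and the others draw their
types from the prior and report truthfully.

\begin{definition}
A mechanism is {\em $(\rho,\epsilon)$-BIC} if for every agent $i$ and all types
$r,s$,
\[
\E_{i,r}\big[v_i^r(S_i)-p_i\big]\ \ge\
\E_{i,s}\big[\max\{v_i^r(S_i)-p_i,\,-\kappa p_i\}\big]-\epsilon\enspace.
\]
It is {\em $(\rho,\epsilon)$-admissible} if it is also IR and deficit-free.
\end{definition}

Since values are non-negative, $(0,\epsilon)$-BIC is the usual $\epsilon$-BIC.

A mechanism is {\em universally truthful} if truthful reporting is dominant for
every outcome of its coins. If such a mechanism is IR, it is $(\rho,0)$-BIC for
every $\rho$. Indeed, returning is strictly better than keeping only when
$p_i>0$, and then it yields utility at most $0$. In particular, VCG is
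$(\rho,0)$-admissible.

The exact mechanism of \cite{BH11} is $(\rho,0)$-BIC for single-parameter agents.
Given the report and the type passed to $\A$, both the price and every type's
value are proportional to the quantity allocated. A deviator therefore does best
by keeping everything or returning everything. Envy-freeness of the prices rules
out a gain in both cases.

\section{Lower bound for social welfare}\label{sec:lower}

For $\ell\ge128$, let $D\ge2$ be the largest integer with
$2^{D+1}D^{D+2}\le\ell$, and let $\ell_*=(D/2)^D$. By maximality,
$\ln\ell=D\ln D+O(D)$. Hence
\[
1\le\ell_*\le\ell\qquad\text{and}\qquad
\ell_*=\ell^{\,1-O(1/\log\log\ell)}\enspace.
\]

\begin{theorem}\label{thm:lower}
Black-box reductions $\M$ for downward-closed problems with $n$ i.i.d.\ agents
and $\ell$ types obey the following bounds.
\begin{enumerate}
\item Let $\rho\in[0,1]$, $\ell\ge128$ and $n\ge\ell^{11}$. Suppose $\M$ makes at
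most $\exp(n/\ell^6)$ queries and is $(\rho,\ell^{-5}v_{max})$-admissible on
every instance. Then on some instance with uniform priors and $SW^\A>0$,
\[
SW^\M\le12\,\ell_*^{-\rho}\,SW^\A\enspace.
\]
\item For every $\ell\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that the
following holds for all large $n$. Suppose $\M$ makes at most $e^{cn}$ queries
and is $(1,c\,v_{max})$-admissible on every instance. Then on some instance,
\[
SW^\A\ge(1-\eta)\,\OPT>0\qquad\text{and}\qquad
SW^\M\le(1/\ell+\eta)\,SW^\A\enspace.
\]
\end{enumerate}
\end{theorem}

The revenue and the residual surplus of an admissible mechanism are both at most
its welfare. For uniform priors, Bei and Huang obtain
$\Omega(SW^\A/\log\ell)$ for each of these objectives \cite[Theorem 2]{BH11}.
By part 1, neither guarantee extends to efficient reductions with a fixed
$\rho>0$.

\subsection{Main ideas.}

Every service will carry a label, and values will depend only on the label. The
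mechanism may choose whom to serve, but the labels are a random function of that
choice. An algorithm can ignore the labels and serve the agents who like all of
them. We show that an admissible mechanism cannot: its welfare is bounded by a
score that measures how well the labels match the types.

\begin{definition}
A {\em gadget} consists of a finite set $\Sigma$ of labels, valuations
$v^1,\dots,v^\ell:\Sigma\to\mathbb R_{\ge0}$ with $v^1\equiv1$, and a prior $f$
on $[\ell]$. Let $B\ge\max\{1,\gamma\}$. A {\em $(\gamma,B)$-certificate} for
rate $\rho$ is a function $g:[\ell]\times\Sigma\to[0,B]$ with two properties.
\begin{enumerate}
\item For every type $s$, the mean of $g(s,a)$ over a uniform label $a$ is at
most $\gamma$.
\item In every problem whose non-null services carry labels and whose $n$ agents
are drawn i.i.d.\ from the gadget, every $(\rho,\epsilon)$-admissible mechanism
satisfies
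\begin{equation}\label{eq:cert}
SW^\M\le\E\Big[\sum_{i:\,S_i\ne\phi}g(t_i,a_i)\Big]+Bn\epsilon\enspace,
\end{equation}
where $t_i$ is the type of agent $i$ and $a_i$ is the label of $S_i$.
\end{enumerate}
\end{definition}

We first show that a certificate limits efficient reductions to about a $\gamma$
fraction of the welfare. We then construct two gadgets.

\subsection{Labelled markets.}

Fix a gadget and let $k=\lfloor f(1)n\rfloor$. A {\em labelling} $H$ assigns a
label $H_i(K)\in\Sigma$ to every $k$-set $K\subseteq[n]$ and every $i\in K$. It
defines the following problem.
\begin{itemize}
\item The non-null services of agent $i$ are the pairs $(K,a)$, where $K$ is a
$k$-set containing $i$ and $a\in\Sigma$ is the label.
\item An allocation is feasible if there is a $k$-set $K$ such that each served
agent $i$ lies in $K$ and receives $(K,H_i(K))$.
\item The algorithm $\A$ picks the lexicographically first $k$-set with the most
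agents of type $1$, and serves all its members.
\end{itemize}
The problem is downward-closed. The number of type-$1$ agents has mean at least
$k$ and variance at most $k+1\le2k$. So for every $H$,
\begin{equation}\label{eq:alg}
SW^\A\ge k-\sqrt{2k}\enspace.
\end{equation}

The {\em score} of $K$ is $\sum_{i\in K}g(t_i,H_i(K))$. A feasible allocation
that serves someone names a unique $K$, and we give it the score of that set.
The empty allocation has score $0$.

\begin{lemma}\label{lem:score}
Suppose the gadget has a $(\gamma,B)$-certificate. Let $\eta\in(0,1)$,
$k\ge(8B/\eta)^4$ and $\epsilon\le\eta f(1)/(8B)$. Let $H$ be random and
independent of the types, and let $\M$ be $(\rho,\epsilon)$-admissible for every
$H$. If
\begin{equation}\label{eq:rare}
\Pr\big[\text{the output of $\M$ has score above }(\gamma+\eta/4)k\big]
\le\frac{\eta}{4B}\enspace,
\end{equation}
then $SW^\M\le(\gamma+\eta)SW^\A$ for some $H$.
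\end{lemma}

\begin{proof}
The sum in \eqref{eq:cert} is at most the score, and the score is at most $Bk$.
Since $n\le2k/f(1)$, we have $Bn\epsilon\le\eta k/4$. Averaging \eqref{eq:cert}
over $H$ shows that $SW^\M\le(\gamma+3\eta/4)k$ for some $H$. By \eqref{eq:alg}
and the bound on $k$,
\[
(\gamma+\eta)SW^\A\ge(\gamma+\eta)k-2B\sqrt{2k}\ge(\gamma+3\eta/4)k\enspace.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:query}
Let $k\ge(8B/\eta)^4$, and let all labels $H_i(K)$ be independent and uniform.
Then \eqref{eq:rare} holds for every reduction that makes
$Q\le\exp(\eta^2k/(16B^2))$ queries.
\end{lemma}

\begin{proof}
Fix the types and the coins of the reduction. A query of either kind can be
answered by revealing the labels of one set $K$, which is determined by the
query. At the end, also reveal the labels of the set named by the output.

When a set is first revealed, its labels are uniform and independent of
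everything seen before. Its score is then a sum of $k$ independent variables in
$[0,B]$, each with mean at most $\gamma$. By Hoeffding's inequality, the score
exceeds $(\gamma+\eta/4)k$ with probability at most $\exp(-\eta^2k/(8B^2))$. At
most $Q+1$ sets are revealed, so the probability in \eqref{eq:rare} is at most
\[
2\exp\Big(-\frac{\eta^2k}{16B^2}\Big)\le\frac{32B^2}{\eta^2k}
\le\frac{\eta}{4B}\enspace.\qedhere
\]
\end{proof}

For the two constructions, let $V_i^s$ and $U_i^s$ be the expected value and the
expected utility of agent $i$ when it has type $s$ and reports truthfully. For an
IR and deficit-free mechanism,
\begin{equation}\label{eq:util}
U_i^s\ge0\qquad\text{and}\qquad\sum_i\sum_sf(s)\,U_i^s\le SW^\M\enspace.
\end{equation}

\subsection{Full refunds.}

The first gadget is the example from the introduction. Let $\sigma\in(0,1/2]$ and
$\Sigma=[\ell]$. Type $1$ has probability $\sigma^2/\ell$, and the other types
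share the remaining probability equally. Type $r\ge2$ values label $r$ at
$1+\sigma$ and every other label at $0$.

\begin{lemma}\label{lem:full}
For $\rho=1$, this gadget has a $(\gamma,3)$-certificate with
$\gamma=\frac{1+\sigma}{(1-\sigma)\ell}$.
\end{lemma}

\begin{proof}
Let $y_i^a$ be the probability that agent $i$ receives label $a$ when it reports
type $1$. By IR, the price after this report is at most $1$. Type $r\ge2$ can
report type $1$ and return everything except label $r$. Hence
$\sigma y_i^r\le U_i^r+\epsilon$. Since $f(r)\ge1/\ell$, we have
$f(1)/\sigma\le\sigma f(r)$, and therefore
\[
f(1)V_i^1=f(1)\sum_{a}y_i^a\le
f(1)\,y_i^1+\sigma\sum_{r\ge2}f(r)\,(U_i^r+\epsilon)\enspace.
\]
Let $g_0(s,a)=v^s(a)$ if $a=s$, and $g_0(s,a)=0$ otherwise. Add the welfare of
the types $r\ge2$, sum over the agents, and use \eqref{eq:util}. This gives
\[
SW^\M\le\E\Big[\sum_{i:\,S_i\ne\phi}g_0(t_i,a_i)\Big]
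+\sigma\,SW^\M+\sigma n\epsilon\enspace.
\]
So $g=g_0/(1-\sigma)$ is the required certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Take $\sigma=\eta/8$, so that $\gamma\le1/\ell+\eta/2$. Apply
Lemmas~\ref{lem:score} and~\ref{lem:query} with $\eta/2$ in place of $\eta$.
Since $k=\Theta(n)$, their hypotheses hold for small $c$ and large $n$. Finally,
$\OPT\le(1+\sigma)k$, so \eqref{eq:alg} gives $SW^\A\ge(1-\eta)\OPT$ for large
$n$.
\end{proof}

\subsection{Partial refunds.}

When $\rho<1$, a specialist that imitates type $1$ returns almost everything, and
the forfeited payments deter it. We therefore pass from type $1$ to the
specialists in many small steps.

\paragraph{Nodes.}
Let $\Sigma=[D]^D$ and $L=D(D-1)$. Take a string $x$ over $[D]$ of length
$|x|<D$, and a set $T\subseteq[D]$ with $|T|\ge2$. The {\em internal node}
$(x,T)$ is the set of labels that begin with $x$ followed by a symbol of $T$. Its
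{\em level} is $|x|(D-1)+D-|T|$, which lies in $\{0,\dots,L-1\}$. The
{\em leaves} are the single labels, and they form level $L$.

The level $j$ of an internal node determines both $|x|$ and $d_j:=|T|$. The node
has $d_j$ children, each obtained by deleting one symbol from $T$. If only one
symbol $b$ remains, the child is the node $(xb,[D])$, or the leaf $xb$ if
$|xb|=D$. The following properties are immediate.
\begin{enumerate}
\item[(a)] Each label of a level-$j$ node lies in exactly $d_j-1$ of its
children. Each child has $1-1/d_j$ times as many labels as its parent.
\item[(b)] A uniform child of a uniform level-$j$ node is a uniform node of level
$j+1$.
\end{enumerate}

\paragraph{Types.}
Define
\[
\theta_j=1-\frac{\rho}{d_j}\ ,\qquad
\Theta_j=\prod_{j'=j}^{L-1}\theta_{j'}\ ,\qquad
h_0=1\ ,\qquad
h_{j+1}=\Big(1+\frac1L\Big)\frac{\theta_j}{1-1/d_j}\,h_j\enspace.
\]
Each internal node of level $j$ is a type, which values the labels of the node at
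$h_j$ and all others at $0$. The only node of level $0$ is $\Sigma$ itself, and
it is type $1$. All remaining types are {\em leaf types}. A leaf type values a
single label, at some amount in $[h_L,2h_L]$. We choose these amounts to be
distinct, and give every label at least $M=2^{D+1}L$ leaf types. There are at
most $2^DD^D$ internal nodes, and
\[
2^DD^D+MD^D\le2^{D+1}D^{D+2}\le\ell\enspace.
\]
So we can do this with exactly $\ell$ types. The prior is uniform.

The sequence $(d_j)$ consists of $D$ repetitions of $D,D-1,\dots,2$. Hence
\begin{equation}\label{eq:theta}
h_L\le e\,\Theta_0D^D\qquad\text{and}\qquad
\Theta_0\le\exp\Big(-\rho D\sum_{d=2}^D\frac1d\Big)
\le(D/2)^{-\rho D}=\ell_*^{-\rho}\enspace.
\end{equation}
The $h_j$ are increasing, so $2v_{max}\le4h_L\le4eD^D\le\ell$.

\begin{lemma}\label{lem:tree}
For every $\rho\in[0,1]$, this gadget has a
$(4e\,\ell_*^{-\rho},\,\ell)$-certificate.
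\end{lemma}

\begin{proof}
Fix an agent and drop its subscript. Represent each leaf by the leaf type of that
label with the smallest utility. Let $\bar U_j$ and $\bar V_j$ be the averages of
$U^s$ and $V^s$ over the nodes $s$ of level $j$.

\paragraph{One step.}
Let $s$ be an internal node of level $j$. Each child of $s$ can report $s$ and
return the service exactly when its label lies in $s$ but not in the child. Fix
an outcome of the report $s$, with price $p$. If its label lies in $s$, then by
(a) the average payoff of the children is at least
\[
\Big(1-\frac1{d_j}\Big)(h_{j+1}-p)-\frac{\kappa p}{d_j}
=\theta_j\Big(\Big(1+\frac1L\Big)h_j-p\Big)\enspace.
\]
Otherwise type $s$ has value $0$ for the outcome. Then IR gives $p\le0$, and
every child gets at least $-p\ge-\theta_jp$. In expectation, the average payoff
of these deviations is thus at least $\theta_j(U^s+V^s/L)$. By
$(\rho,\epsilon)$-BIC and (b),
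\[
\bar U_{j+1}\ge\theta_j\big(\bar U_j+\bar V_j/L\big)-\epsilon\enspace.
\]

\paragraph{All steps.}
We unroll this recursion, using $\bar U_0\ge0$ and $\theta_j\le1$, to get
\[
\sum_{j<L}\Theta_j\bar V_j\le L\,(\bar U_L+L\epsilon)\enspace.
\]
Since $\theta_{j'}\ge1-1/d_{j'}$, property (a) shows that $\Theta_j$ is at least
the reciprocal of the number of labels in a level-$j$ node $(x,T)$. Thus
$\Theta_j\ge D^{|x|-D}$. The number of level-$j$ nodes is at most
$2^DD^{|x|}\le2^DD^D\Theta_j$. Therefore
\[
\sum_{s\text{ internal}}V^s\le2^DD^DL\,(\bar U_L+L\epsilon)
=\frac{MD^D}{2}\,(\bar U_L+L\epsilon)
\le\frac12\sum_{s\text{ leaf type}}U^s+\frac{\ell L\epsilon}{2}\enspace.
\]

\paragraph{The certificate.}
Divide by $\ell$, sum over the agents, and use \eqref{eq:util}. The internal
types contribute at most $(SW^\M+nL\epsilon)/2$ to the welfare. So $SW^\M$ is at
most twice the contribution of the leaf types, plus $nL\epsilon$.

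Let $g(s,a)=2v^s(a)$ for leaf types and $g(s,a)=0$ for internal types. Since
$L\le\ell$, inequality \eqref{eq:cert} holds with $B=\ell$. We have
$g\le4h_L\le\ell$. By \eqref{eq:theta}, the mean of $g(s,\cdot)$ is at most
$4h_L/D^D\le4e\,\ell_*^{-\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Apply Lemmas~\ref{lem:score} and~\ref{lem:query} with $B=\ell$ and
$\eta=f(1)=1/\ell$. Their hypotheses hold because, for $\ell\ge128$,
\[
k\ge\ell^{10}\ge(8\ell^2)^4\ ,\qquad
\ell^{-5}v_{max}\le\frac1{8\ell^3}\ ,\qquad
\frac n{\ell^6}\le\frac k{16\ell^4}\enspace.
\]
The resulting ratio is at most $4e\,\ell_*^{-\rho}+1/\ell\le12\,\ell_*^{-\rho}$.
\end{proof}

\section{A matching reduction}\label{sec:upper}

Let $\D_i^t$ be the distribution of the service that $\A$ gives to agent $i$ when
its input type is $t$ and the other input types are drawn from the prior. For
statements about running time, we assume rational data and valuations that can be
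evaluated in polynomial time.

\begin{theorem}\label{thm:upper}
Let $\rho\in[0,1]$, and let $\A$ be an algorithm for a downward-closed problem
with independent priors on $\ell$ types.
\begin{enumerate}
\item There is an IR and $(\rho,0)$-BIC mechanism with non-negative prices and
welfare at least $\ell^{-\rho}SW^\A$. Given explicit tables of the distributions
$\D_i^t$, it makes one call to $\A$ and runs in time polynomial in the size of
the tables and the input.
\item For every $\epsilon\in(0,1)$ there is a black-box reduction that is IR and
$(\rho,\epsilon v_{max})$-BIC, has non-negative prices, and has welfare at least
$\ell^{-\rho}SW^\A-n\epsilon v_{max}$. It makes
$O(n\ell^2\epsilon^{-2}\log(2\ell/\epsilon))$ calls to $\A$ and runs in time
polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Fractional assignments with refunds.}

We fix an agent and drop its subscript. As in \cite{BH11}, a
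{\em market-clearing assignment} is a non-negative matrix $(x^{st})$ whose row
sums and column sums are both given by $f$. With refunds, the expected values
$\E_{S\sim\D^t}[v^s(S)]$ no longer determine the incentives. We therefore also
decide, for each realized service, whether to deliver it and at what price.

For a type $s$ and a service $S$, the set $O^s(S)$ of {\em offers} contains the
null offer $(\phi,0)$. It also contains each pair $(S,p)$ with
$0\le p\le v^s(S)$ such that $p\in\{0,v^s(S)\}$, or $\rho>0$ and
$p=v^r(S)/\rho$ for some type $r$. There are at most $\ell+3$ offers. For an
offer $o=(S',p)$, write
\[
v^r(o)=v^r(S')\qquad\text{and}\qquad
u^r(o)=\max\{v^r(S')-p,\,-\kappa p\}\enspace.
\]
If $o\in O^s(S)$, then $u^s(o)=v^s(S')-p\ge0$.

The linear program (R) has as variables a market-clearing assignment $x$ and
numbers $z^{st}(S,o)\ge0$, for $S$ in the support of $\D^t$ and $o\in O^s(S)$:
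\begin{align*}
\text{{\bf (R)} Maximize}\quad
&\sum_{s,t}\E_{S\sim\D^t}\Big[\sum_oz^{st}(S,o)\,v^s(o)\Big]&&\text{s.t.}\\
&\sum_oz^{st}(S,o)=x^{st}&&\forall s,t,S\\
&u^{rr}\ge u^{rs}&&\forall r\ne s
\end{align*}
Here $u^{rs}$ abbreviates
$\frac1{f(s)}\sum_t\E_{S\sim\D^t}\big[\sum_oz^{st}(S,o)\,u^r(o)\big]$. The
program is bounded, and it is feasible because we may use only null offers.

The next lemma is the source of the exponent $\rho$.

\begin{lemma}\label{lem:power}
For every non-negative $\ell\times\ell$ matrix $q$ there is a non-negative matrix
$C$, with row sums at most $\ell^\rho$, that has the following property. If
$w,b\in\mathbb R_{\ge0}^\ell$ satisfy
\begin{equation}\label{eq:system}
w^s\le b^s+\sum_rq^{sr}\max\{w^r-w^s,\,-\kappa w^s\}\qquad\forall s\enspace,
\end{equation}
then $w\le Cb$.
\end{lemma}

\begin{proof}
Suppose $\kappa=0$. At a largest coordinate $s$ of $w$, the sum in
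\eqref{eq:system} vanishes, so $w^s\le b^s$. The all-ones matrix works.

Now let $\kappa>0$, and let $\psi(y)=y^{1/\kappa}$. This function is convex and
satisfies $\kappa y\,\psi'(y)=\psi(y)$. For $w^s>0$ we get
\[
\psi'(w^s)\max\{w^r-w^s,\,-\kappa w^s\}\le\psi(w^r)-\psi(w^s)\enspace.
\]
For the first term of the maximum this is convexity, and for the second it says
that $\psi(w^r)\ge0$. By convexity and \eqref{eq:system},
\[
\psi(w^s)-\psi(b^s)\le\psi'(w^s)(w^s-b^s)
\le\sum_rq^{sr}\big(\psi(w^r)-\psi(w^s)\big)\enspace.
\]
The inequality between the two outer terms also holds when $w^s=0$.

Define a matrix $\Lambda$ by $(\Lambda y)^s=y^s+\sum_rq^{sr}(y^s-y^r)$. We have
shown that $\Lambda\psi(w)\le\psi(b)$, with $\psi$ applied coordinatewise. The
matrix $\Lambda$ has non-positive off-diagonal entries and row sums $1$. So
$P=\Lambda^{-1}$ is non-negative with row sums $1$, and $\psi(w)\le P\psi(b)$.
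Since $y\mapsto y^\kappa$ is subadditive,
\[
w^s\le\Big(\sum_rP^{sr}(b^r)^{1/\kappa}\Big)^\kappa
\le\sum_r(P^{sr})^\kappa\,b^r\enspace.
\]
Let $C^{sr}=(P^{sr})^\kappa$. By concavity, each row of $C$ sums to at most
$\ell^{1-\kappa}=\ell^\rho$.
\end{proof}

\begin{lemma}\label{lem:value}
For any distributions $\D^1,\dots,\D^\ell$ over services, the optimal value $W$
of {\rm(R)} satisfies
\[
W\ge\ell^{-\rho}\sum_tf(t)\,\E_{S\sim\D^t}[v^t(S)]\enspace.
\]
\end{lemma}

\begin{proof}
By LP duality there are multipliers $\lambda^{rs}\ge0$, with $\lambda^{ss}=0$,
such that $W$ is the maximum of the objective plus
$\sum_{r,s}\lambda^{rs}(u^{rr}-u^{rs})$, subject to the remaining constraints.
Let
\[
q^{sr}=\frac{\lambda^{rs}}{f(s)}\qquad\text{and}\qquad
\mu^s=1+\sum_r\frac{\lambda^{sr}}{f(s)}\enspace.
\]
In this Lagrangian the null offer has coefficient $0$. For $o=(S,p)$, the
coefficient of $z^{st}(S,o)$ is the probability of $S$ under $\D^t$ times
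\begin{equation}\label{eq:coef}
p+\mu^s\big(v^s(S)-p\big)-\sum_rq^{sr}\max\{v^r(S)-p,\,-\kappa p\}\enspace.
\end{equation}
Let $\varphi^s(S)$ be the larger of $0$ and the maximum of \eqref{eq:coef} over
all $p\in[0,v^s(S)]$. Expression \eqref{eq:coef} is piecewise linear in $p$, and
the offers include its endpoints and breakpoints. So $\varphi^s(S)$ is attained
by an offer. It follows that $W$ is the maximum of
$\sum_{s,t}x^{st}\,\E_{\D^t}[\varphi^s]$ over market-clearing $x$.

These weights are non-negative, and any partial assignment extends to a
market-clearing one. So the maximum does not change if the row and column
constraints are relaxed to inequalities. By duality for this assignment problem,
there are $\alpha,\beta\in\mathbb R^\ell_{\ge0}$ with
\begin{equation}\label{eq:dual}
\E_{\D^t}[\varphi^s]\le\alpha^s+\beta^t\quad\forall s,t\ ,
\qquad f\cdot\alpha+f\cdot\beta=W\enspace.
\end{equation}

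\paragraph{The part covered by $\alpha$.}
Let $G=\mathrm{diag}(\mu)-q$. The definitions give $f^\top G=f^\top$. Thus
$\mathrm{diag}(f)\,G$ has positive column sums and non-positive off-diagonal
entries, and so $G^{-1}\ge0$. The vector $Y=G^{-1}\alpha$ satisfies
$f\cdot Y=f\cdot\alpha$.

Fix $t$. On the support of $\D^t$, split $\varphi^s(S)=a^s(S)+b^s(S)$ in the
proportion $\alpha^s:\beta^t$. If $\alpha^s=\beta^t=0$, then $\varphi^s$ vanishes
on this support, and we take both parts to be $0$. By \eqref{eq:dual},
$\E_{\D^t}[a^s]\le\alpha^s$ and $\E_{\D^t}[b^s]\le\beta^t$. Define
\[
y(S)=G^{-1}a(S)\ge0\qquad\text{and}\qquad
w^s(S)=\max\{v^s(S)-y^s(S),\,0\}\enspace.
\]
Then $\E_{\D^t}[y]\le Y$, and $v^s(S)\le y^s(S)+w^s(S)$ for all $s$.

\paragraph{The part covered by $\beta$.}
We claim that $w(S)$ and $b(S)$ satisfy \eqref{eq:system}. We omit the argument
$S$. If $w^s=0$, the inequality for $s$ is trivial. Otherwise, put
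$p=w^s=v^s-y^s$ in \eqref{eq:coef}. Since
\[
\max\{v^r-p,\,-\kappa p\}\le y^r+\max\{w^r-p,\,-\kappa p\}\enspace,
\]
we obtain
\[
a^s+b^s\ge w^s+(Gy)^s-\sum_rq^{sr}\max\{w^r-w^s,\,-\kappa w^s\}\enspace.
\]
The claim follows because $Gy=a$.

The matrix $C$ of Lemma~\ref{lem:power} depends on $q$ but not on $S$. Therefore
\[
\E_{\D^t}[v^t]\le\E_{\D^t}[y^t]+\sum_rC^{tr}\,\E_{\D^t}[b^r]
\le Y^t+\ell^\rho\beta^t\enspace.
\]
Multiply by $f(t)$ and sum over $t$. The right side becomes
$f\cdot\alpha+\ell^\rho f\cdot\beta$, which is at most $\ell^\rho W$.
\end{proof}

\subsection{The reduction.}

The mechanism has the same three stages as that of \cite{BH11}.
\begin{enumerate}
\item For each agent $i$, find an optimal solution $(x_i,z_i)$ of (R).
\hspace*{\fill}{\bf (Pre-computation)}
\item Independently for each agent $i$, replace its report $s$ by type $t$ with
probability $x_i^{st}/f_i(s)$.
\hspace*{\fill}{\bf (Decoupling)}
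\item Run $\A$ on the new types. If it proposes service $S$ for agent $i$, give
that agent the offer $o$ with probability $z_i^{st}(S,o)/x_i^{st}$.
\hspace*{\fill}{\bf (Allocation)}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
The allocation is feasible by downward closure. Every offer has a price between
$0$ and the reported value, which gives IR and non-negative prices.

The assignments are market-clearing, so the new types of truthful agents are
independent and follow the prior. Hence, given its report $s$ and its new type
$t$, the service proposed for agent $i$ has distribution $\D_i^t$. An agent of
type $r$ that reports $s$ and returns optimally therefore has expected utility
$u_i^{rs}$. The constraints of (R) give $(\rho,0)$-BIC. The expected value of
agent $i$ is the optimum of (R). Summing Lemma~\ref{lem:value} over the agents
gives the welfare bound.
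\end{proof}

\subsection{Estimating distributions by sampling.}

We can solve (R) on sampled services. However, the service proposed at run time
will typically not be among the samples, and it also needs an offer.

Scale the values so that $v_{max}=1$, and fix an agent. Associate with each offer
$o\in O^s(S)$ the vector
$(v^s(o),u^1(o),\dots,u^\ell(o))\in[-1,1]^{\ell+1}$. Let $Z^s(S)$ be the convex
hull of these vectors. For a list $X$ of $N$ services, let $Z^s(X)$ be the set of
averages of $N$ points, one from $Z^s(S)$ for each entry $S$ of $X$. We modify
the mechanism as follows.
\begin{enumerate}
\item For each $t$, draw a list $X^t$ of $N$ independent samples from $\D^t$.
Solve (R) for the empirical distributions. Whenever $x^{st}>0$, let
$\xi^{st}\in Z^s(X^t)$ be the average vector of the offers that the solution
prescribes for the pair $(s,t)$.
\item Decouple and run $\A$ as before. Suppose the report is $s$, the new type is
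$t$, and the proposed service is $S$. Insert $S$ at a uniformly random position
among $N-1$ fresh samples from $\D^t$, and call the resulting list $\tilde X$.
\item Choose a lottery over offers for every entry of $\tilde X$, so that the
average vector is as close as possible to $\xi^{st}$ in the maximum norm. This is
a linear program, and we solve it without reference to the position of $S$. Then
draw the agent's offer from the lottery at that position.
\end{enumerate}

\begin{lemma}\label{lem:sample}
Let $(\tilde X^t)_t$ be an independent copy of $(X^t)_t$. Let $\Delta$ be the
maximum, over $s$ and $t$, of the Hausdorff distance between $Z^s(X^t)$ and
$Z^s(\tilde X^t)$ in the maximum norm. For some
$N=O(\ell\epsilon^{-2}\log(2\ell/\epsilon))$, we have $\E[\Delta]\le\epsilon/2$.
\end{lemma}

\begin{proof}
The Hausdorff distance between two compact convex sets is the largest difference
of their support functions over directions $\omega$ with $\|\omega\|_1\le1$. The
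support function of $Z^s(X^t)$ at $\omega$ is an average of $N$ i.i.d.\ variables
in $[-1,1]$. It is $1$-Lipschitz in $\omega$ for the norm $\|\cdot\|_1$.

Take an $\epsilon/8$-net of the directions, of size at most
$(24/\epsilon)^{\ell+1}$. For fixed $s$, $t$ and $\omega$, Hoeffding's inequality
shows that the two support functions differ by more than $\epsilon/8$ with
probability at most $2\exp(-N\epsilon^2/512)$. For the stated $N$, a union bound
gives $\Delta\le3\epsilon/8$ except with probability $\epsilon/16$. Since
$\Delta\le2$ always, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Feasibility, IR and non-negativity of prices hold as before. Condition on the
pre-computation for all agents, and on $s$ and $t$. The assignments are still
exactly market-clearing, so $S$ has distribution $\D^t$. Thus $\tilde X$ is an
i.i.d.\ list, and the position of $S$ is uniform and independent of $\tilde X$.
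Given $\tilde X$, the expected vector of the agent's offer is therefore the
chosen point of $Z^s(\tilde X)$. Its distance from $\xi^{st}$ is at most the
Hausdorff distance between $Z^s(X^t)$ and $Z^s(\tilde X)$.

Now average over $\tilde X$, $t$ and the pre-computation. By
Lemma~\ref{lem:sample}, the utility of type $r$ from reporting $s$ is within
$\epsilon/2$ of the expectation of $u^{rs}$ in the empirical program. That
program enforces $u^{rr}\ge u^{rs}$, so the mechanism is $(\rho,\epsilon)$-BIC.

In the same way, the agent's expected value is within $\epsilon/2$ of the
expected optimum of the empirical program. We apply Lemma~\ref{lem:value} to the
empirical distributions. Empirical means are unbiased, so this expected optimum
is at least $\ell^{-\rho}\sum_tf(t)\,\E_{\D^t}[v^t]$. Summing over the agents
gives the welfare bound. The number of calls to $\A$ is at most $n(\ell+1)N$.
\end{proof}

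\section{Application to explicitly given problems}\label{sec:lwe}

A random labelling has no short description. In this section we replace it by a
small circuit and give that circuit to the mechanism. The mechanism then has a
complete description of both $\bm J$ and $\A$. We use two known results.

\paragraph{Correlation intractability \cite{PS19}.}
Assume that LWE, with polynomial modulus-to-noise ratio, is hard for
polynomial-size circuits. Let $m$ be the security parameter, and let $n(m)$ and
$T(m)$ be polynomially bounded. Then there is a keyed family of functions
$\mathsf{hash}:\{0,1\}^{n(m)}\to\{0,1\}^m$, with polynomial-time key generation
and evaluation, that has the following property. For every sequence of circuits
$\Phi_m$ of size at most $T(m)$, a polynomial-size adversary that is given a
random key finds an input $K$ with $\mathsf{hash}(K)=\Phi_m(K)$ only with
negligible probability.

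\paragraph{Polynomial reconstruction \cite{GS99}.}
Let $\mathbb F$ be a finite field, and let $R$ distinct points of $\mathbb F^2$
be given. All polynomials of degree less than $m$ that pass through more than
$\sqrt{mR}$ of the points can be listed in time polynomial in $m$, $R$ and
$|\mathbb F|$.

\begin{theorem}\label{thm:lwe}
Assume the hardness of LWE as above. Fix $\rho$, a gadget with a
$(\gamma,B)$-certificate for rate $\rho$, and $\eta\in(0,1)$. Let
$\epsilon=\eta f(1)/(8B)$. There is a family of labelled markets, with labellings
given by circuits of size polynomial in $n$, that has the following property.
Every randomized polynomial-time mechanism that receives the circuit and is
$(\rho,\epsilon)$-admissible on the whole family has
$SW^\M\le(\gamma+\eta)SW^\A$ on infinitely many members.
\end{theorem}

\begin{proof}
We follow the method of \cite{HLR21}. Let $\delta=\eta/12$. Choose a constant
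$b$ such that a uniform $b$-bit number, reduced modulo $|\Sigma|$, is within
total variation distance $\delta/B$ of a uniform label. Let
\[
d=\lceil(B/\delta)^2\ln m\rceil\ ,\qquad N=2^{bd}\ ,\qquad k=dN\ ,\qquad
n=\lceil k/f(1)\rceil\enspace.
\]
Then $k=\lfloor f(1)n\rfloor$, and $n$ and $m$ are polynomially related. Let
$\mathbb F$ be the field with $N$ elements. Each element consists of $d$ blocks
of $b$ bits, and so encodes $d$ labels.

\paragraph{The labelling.}
Given $K$, read $\mathsf{hash}(K)$ as the coefficients of a polynomial $P_K$ over
$\mathbb F$ of degree less than $m$. Divide the members of $K$, in increasing
order, into $N$ batches of size $d$, indexed by $\mathbb F$. Batch $j$ receives
the labels encoded by $P_K(j)$. The size bound $T(m)$ is fixed below.

\paragraph{High scores are easy to list.}
Fix a type profile and a set $K$. Call $(j,y)\in\mathbb F^2$ {\em heavy} if the
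labels encoded by $y$ would make batch $j$ contribute more than
$(\gamma+2\delta)d$ to the score. For uniform $y$, the $d$ terms of this
contribution are independent, lie in $[0,B]$, and have means at most
$\gamma+\delta$. By Hoeffding's inequality, the number of heavy points is at most
$N^2\exp(-2\delta^2d/B^2)\le N^2/m^2$.

Suppose the score of $K$ exceeds $(\gamma+3\delta)k=(\gamma+\eta/4)k$. Each batch
contributes at most $Bd$, so $P_K$ passes through more than $\delta N/B$ heavy
points. For large $m$, this is more than $\sqrt{m\cdot N^2/m^2}$. Thus $P_K$
belongs to a list that can be computed in polynomial time from the profile and
$K$, without the key.

For each profile and each position in the list, let $\Phi$ be a circuit that maps
$K$ to the coefficients of the polynomial at that position. It outputs zeros if
there is no such polynomial or its coefficients are not bits. Let $T(m)$ be a
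polynomial bound on the size of all these circuits.

\paragraph{High scores are hard to find.}
Suppose that, over a random key and profile, the mechanism outputs a set with
score above $(\gamma+\eta/4)k$ with probability more than $\eta/(4B)$, for
infinitely many $m$. The profile is independent of the key, and the list has
polynomial length. So for each such $m$ we can fix a profile and a position for
which the output satisfies $\mathsf{hash}(K)=\Phi(K)$ with inverse-polynomial
probability. This contradicts correlation intractability. Hence \eqref{eq:rare}
holds for all large $m$, and Lemma~\ref{lem:score} completes the proof.
\end{proof}

With the gadgets of Lemmas~\ref{lem:full} and~\ref{lem:tree}, this gives both
ratios of Theorem~\ref{thm:lower} for each fixed $\ell$. In the first gadget $\A$
is nearly optimal. Taking $\ell$ large and $\sigma$ small gives the following
separation between algorithms and mechanisms.

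\begin{corollary}
Assume the hardness of LWE as above. For every $\eta\in(0,1)$ there is a family
of downward-closed problems with i.i.d.\ priors of constant support and
polynomial-time feasibility testing that has the following two properties.
\begin{enumerate}
\item A polynomial-time algorithm has expected welfare at least $(1-\eta)\OPT$ on
every member.
\item No polynomial-time, IR, deficit-free mechanism that is BIC under full
refunds has expected welfare at least $\eta\,\OPT$ on every member. In
particular, no polynomial-time, IR, deficit-free, universally truthful mechanism
does.
\end{enumerate}
\end{corollary}

\end{document}
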